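# Shadows with the right distribution: optimal error bounds for numerically unstable variational flows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how numerical error affects sampling, density evaluation, and evidence lower bound (ELBO) estimation in variational flows. Xu and Campbell bounded these errors by comparing each numerical orbit with a nearby exact orbit, its shadow. Their guarantees involve the unknown distribution of the shadow, and their ELBO bounds assume that it equals the distribution of an exact orbit. We control this distribution. For a flow with $N$ layers in dimension $d$, one-step error $\delta$, and second derivatives bounded by $M$, we construct a shadow with exactly the correct distribution. It tracks the numerical orbit except with probability $O(\sqrt{NdM\Lambda^2\delta})$, plus the probability that the existing shadowing diagnostic exceeds $\Lambda$. No ergodicity, mixing, or uniform hyperbolicity is assumed. The result holds for any numerical maps of bounded curvature. It extends to arbitrary round-off, with a dimension-dependent constant, through a randomized scheme that evaluates each layer twice. Finally, we show that no algorithm with access only to the numerical layers can improve on the rate $\sqrt{N\delta}$.

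## 1 Introduction

A variational flow transforms a simple reference distribution $q_0$ by a long sequence of invertible maps. Such sequences are often chaotic, so a small error in each layer can grow exponentially with depth [1, 2]. Nevertheless, the resulting draws and ELBO estimates are often accurate.

Xu and Campbell [1] explained this through *shadowing*: a numerical orbit may stay close to an exact orbit with a slightly different starting point. Their analysis leaves open how that starting point is distributed. Writing $\xi_0$ for its distribution, their sampling bounds contain the term $\mathrm{TV}(\xi_0,q_0)$, and their ELBO bounds assume $\xi_0=q_0$. They suggest that $\xi_0\approx q_0$, but give no estimate in total variation. Their diagnostic $\lambda$, computed along a numerical orbit, is used only to establish that a shadow exists.

In this work we show that $\lambda$ also controls the distribution of the shadow. The criterion of [1] for existence is $2M\lambda^2\delta\le1$. We prove that the statistical error is governed by the square root of $NdM\lambda^2\delta$. This holds for unmodified numerical maps of bounded curvature. For general round-off it is false, but a simple dithering scheme restores it (Theorem 1). Errors that do not depend on the state give the faster rate $\sqrt N\delta$ (Theorem 2). We obtain guarantees for normalizing flows and MixFlows with no assumption on $\xi_0$ (Theorem 3), and a lower bound that matches in both $N$ and $\delta$ (Theorem 4). Proofs are in Appendix A.

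**Related work.** Tupper [3] introduced *weak shadowing*, in which the shadow must have the correct distribution, and proved it equivalent to approximation in distribution. That work does not establish either property for any system. Chandramoorthy and Wang [4] showed that infinitely long shadows can have the wrong statistics almost surely. Ah-Weng and Coveney [5] documented statistical failures under both deterministic and stochastic rounding. Their finite-time upper bound, like the layer-wise bound of [2], is exponential in $N$.

For MixFlows, Xu, Chen, and Campbell [6] obtained a bound linear in $N$. It requires an invertible numerical map with an accurate Jacobian, and uniformly Lipschitz log-densities for all intermediate flows. Later MixFlow constructions [7] appeal to [1] for numerical reliability. Transfer operator methods give statistical stability for all time, under hyperbolicity or loss-of-memory assumptions [8, 9]. Our bounds concern finite time and use only derivative bounds and the value of $\lambda$ on computed orbits.

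Our proofs use several existing ideas. Correcting an orbit with a right inverse of the linearized orbit equation is standard [10], and the minimum-norm choice is least squares shadowing [11]. We follow this correction along a homotopy, as in Moser's method, and estimate its divergence. Divergence formulas for hyperbolic systems appear in [12]. The square-root gain comes from the normalization of probability densities, a device familiar from asymptotic statistics [13]. Lemma 5 is a Combes–Thomas estimate [14]. The randomized scheme combines dithering [15] with randomized smoothing [16].

## 2 Background: variational flows and shadowing

Let $q_0$ be a positive density on $\mathbb R^d$, and let $p$ be a positive, integrable, $C^1$ unnormalized target. The layers $F_1,\dots,F_N$ are $C^2$ diffeomorphisms, with $J_n=|\det\nabla F_n|$. We write $\|\cdot\|$ for Euclidean norms and the induced norms of linear and multilinear maps.

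**Orbits.** We index the states of a path $\mathbf x=(x_n)$ by an interval of $N+1$ integers containing $0$, and set $\|\mathbf x\|_\infty=\max_n\|x_n\|$. For $n\ne0$, let $n^-=n-\operatorname{sign}(n)$. An *exact orbit* satisfies $x_n=F_n(x_{n^-})$ for all $n\ne0$.

The forward dynamics uses the indices $0,\dots,N$. The backward dynamics uses $-N,\dots,0$, with $F_{-n}=F_{N-n+1}^{-1}$. The joint dynamics uses both, so that $N$ is replaced by $2N$ in Theorems 1 and 2.

The numerical layers $\hat F_n$ are measurable maps satisfying
$$\sup_x\|\hat F_n(x)-F_n(x)\|\le\delta. \tag{1}$$
A *pseudo-orbit* satisfies $\hat x_n=\hat F_n(\hat x_{n^-})$. We write $\mathbf X$ and $\hat{\mathbf X}$ for the exact and numerical paths started at $X_0\sim q_0$.

**Normalizing flows.** The variational distribution $q$ is the law of $X_K$ with $K=N$. In terms of an exact orbit, its density and an unbiased ELBO estimate are
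$$q(x_0)=\frac{q_0(x_{-N})}{\prod_{n=1}^NJ_{N-n+1}(x_{-n})},\qquad \mathcal E(\mathbf x)=\log\frac{p(x_N)}{q_0(x_0)}+\sum_{n=1}^N\log J_n(x_{n-1}).$$

**MixFlows.** All forward layers equal one map, with Jacobian determinant $J$, and $q$ is the law of $X_K$ for an independent $K\sim\mathrm{Unif}\{0,\dots,N\}$. For $0\le n\le N$,
$$q(x_n)=\frac1{N+1}\sum_{j=0}^N\frac{q_0(x_{n-j})}{\prod_{i=1}^jJ(x_{n-i})},\qquad \mathcal E(\mathbf x)=\frac1{N+1}\sum_{n=0}^N\log\frac{p(x_n)}{q(x_n)}.$$
As in [1], the numerical density $\hat q$ and the numerical estimate $\mathcal E(\hat{\mathbf X})$ result from substituting a single numerical path into these formulae.

**The diagnostic.** For $n\neq0$, define the residual $G(\mathbf x)_n=x_n-F_n(x_{n^-})$. Its Jacobian $A=\nabla G$ acts by
$$(A(\mathbf x)\mathbf u)_n=u_n-\nabla F_n(x_{n^-})u_{n^-}.$$
Any matrix of this form has full row rank and a kernel of dimension $d$. With $A^\dagger=A^T(AA^T)^{-1}$, the diagnostic of [1] is
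$$\lambda(\mathbf x)=\|A(\mathbf x)^\dagger\|=\lambda_{\min}(AA^T)^{-1/2}.$$

## 3 Shadowing alone does not control statistical error

Suppose every pseudo-orbit is within $\epsilon$ of an exact orbit. The sampling bound of [1] is
$$|\mathbb Ef(\hat X_K)-\mathbb Ef(X_K)|\le\epsilon\operatorname{Lip}(f)+2\|f\|_\infty\mathrm{TV}(\xi_0,q_0). \tag{2}$$
A version of the classical collapse of the doubling map shows that the last term can be of order one.

**Example 1.** Let $q_0=\mathcal N(0,1)$, $\delta\le1$, and $F_n(x)=2x$. Let $\hat F_n$ round its input to the nearest point of $\delta\mathbb Z$ before doubling. Then $\lambda\le1$, and the exact orbit $s_n=2^{n-N}\hat x_N$ stays within $\delta$ of the pseudo-orbit. However, $\hat X_N\in2^N\delta\mathbb Z$. For $f(x)=\min\{1,\operatorname{dist}(x,2^N\delta\mathbb Z)\}$,
$$\mathbb Ef(\hat X_N)=0,\qquad \mathbb Ef(X_N)=1-O(2^{-N}/\delta).$$

Thus sampling can fail after $O(\log(1/\delta))$ layers even when the shadowing window is $\delta$. A useful guarantee must either restrict the numerical errors or change how the layers are applied. We treat both options.

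## 4 Error analysis of variational flows via shadowing in law

### 4.1 Shadowing in law

**Assumption 1.** The maps $F_n$ and $\log q_0$ are $C^2$, and for some $M>0$ we have $\|\nabla^2F_n\|\le M$ and $\|\nabla^2\log q_0\|\le M^2$ everywhere.

Fix a threshold $\Lambda\ge1$ for the diagnostic, and put
$$\kappa=M\Lambda^2\delta,\qquad\gamma=\sqrt{\min\{N,\Lambda\}}.$$
The following is a variant of weak shadowing [3].

**Definition 1.** A random path $\hat{\mathbf X}$ is *$(\epsilon,\beta)$-shadowed in law at level $\Lambda$* if it can be coupled with an exact orbit $\mathbf S$ such that
$$S_0\sim q_0\qquad\text{and}\qquad\mathbb P\big(\lambda(\hat{\mathbf X})\le\Lambda,\ \|\mathbf S-\hat{\mathbf X}\|_\infty>\epsilon\big)\le\beta.$$

In that case $\|\mathbf S-\hat{\mathbf X}\|_\infty\le\epsilon$ except with probability at most
$$\eta=\beta+\mathbb P\big(\lambda(\hat{\mathbf X})>\Lambda\big). \tag{3}$$
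In the setting of (2), choosing $\mathbf S$ as the shadow whenever it lies within the window gives $\mathrm{TV}(\xi_0,q_0)\le\eta$.

To handle arbitrary round-off, let $W_n,W_n'$ be independent of each other and of $X_0$, with density $\psi(z)\propto(1-\|z\|^2)_+^4$. Set $h=\sqrt{\delta/M}$ and $\sigma=\delta\kappa^{-1/4}$. The *dithered orbit* starts at $X_0$ and follows
$$\hat X_n=\tfrac12\Big(\hat F_n(\hat X_{n^-}+hW_n)+\hat F_n(\hat X_{n^-}-hW_n)\Big)+\sigma W_n'. \tag{4}$$
The averaging and the additions of noise in (4) are treated as exact. Any rounding of the input to a layer is part of $\hat F_n$.

Below, $C$ denotes an absolute constant and $C_d$ a constant depending only on $d$.

**Theorem 1.** *Suppose Assumption 1 and (1) hold.*

*(a) If each $\hat F_n$ is $C^2$ with $\|\nabla^2\hat F_n\|\le M$, then the pseudo-orbit is shadowed in law at level $\Lambda$ with*
$$\epsilon=C\gamma\Lambda\delta,\qquad\beta=C\sqrt{NdM\Lambda^2\delta}.$$

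*(b) With no further assumption on $\hat F_n$, the dithered orbit is shadowed in law at level $\Lambda$ with*
$$\epsilon=C_d\gamma\Lambda\sigma,\qquad\beta=C_d\sqrt{NM\Lambda^2\delta}.$$

Part (a) applies to smooth deterministic errors, such as those from an integrator or from quantized weights. Part (b) allows discontinuous, biased, or adversarial errors, including those of Example 1.

In the additive noise model of round-off, the dependence on $\delta$ improves. The errors in the next result may be biased and arbitrarily dependent across layers.

**Theorem 2.** *Suppose Assumption 1 holds and each $\nabla^2F_n$ is $M_3$-Lipschitz. Let $\hat X_n=F_n(\hat X_{n^-})+e_n$, where $\|e_n\|\le\delta$ and the sequence $(e_n)$ is independent of $\hat X_0\sim q_0$. Then $\hat{\mathbf X}$ is shadowed in law at level $\Lambda$ with*
$$\epsilon=C\gamma\Lambda\delta,\qquad\beta=C\sqrt N\,\delta\,\sqrt{dM_3\Lambda^3+\gamma d^2M^2\Lambda^4}.$$

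The idea behind both theorems is to deform the numerical dynamics into the exact dynamics while moving the whole orbit as little as possible. The induced map on starting points can have an exponentially large derivative. Its log-determinant, however, is the integral of a divergence on path space, and this divergence is controlled by $\lambda$.

### 4.2 Error analysis of normalizing flows and MixFlows

For a positive $C^1$ function $g$, let $L_g(x)=\sup_{\|y-x\|\le\epsilon}\|\nabla\log g(y)\|$. For normalizing flows and MixFlows respectively, define
$$\mathcal L(\mathbf x)=L_p(x_N)+L_{q_0}(x_0)+\sum_{n=1}^NL_{J_n}(x_{n-1}),$$
$$\mathcal L(\mathbf x)=\frac1{N+1}\sum_{n=0}^NL_p(x_n)+\max_{|n|\le N}L_{q_0}(x_n)+\sum_{|n|\le N}L_J(x_n).$$

**Theorem 3.** *Suppose Theorem 1 or Theorem 2 applies to the dynamics named below. Take $\epsilon$ and $\beta$ from that theorem and $\eta$ from (3).*

**Sampling** *(forward dynamics). For every bounded Lipschitz $f$,*
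$$|\mathbb Ef(\hat X_K)-\mathbb Ef(X_K)|\le\epsilon\operatorname{Lip}(f)+2\eta\|f\|_\infty.$$

**Density evaluation** *(backward dynamics). Let the evaluation point $X$ have density $\nu$, which replaces $q_0$ in Assumption 1 and Definition 1. There is a coupling with $S\sim\nu$ such that, with probability at least $1-\eta$, both $\|S-X\|\le\epsilon$ and*
$$|\log\hat q(X)-\log q(S)|\le\epsilon\Big(\max_{0\le n\le N}L_{q_0}(\hat X_{-n})+\sum_{n=1}^NL_{J_{N-n+1}}(\hat X_{-n})\Big).$$

**ELBO estimation** *(forward dynamics for normalizing flows, joint dynamics for MixFlows). Let $1<k\le\infty$ and $z\in\mathbb R$. If the norms on the right are finite, then*
$$\big|\mathbb E\mathcal E(\hat{\mathbf X})-\operatorname{ELBO}(q\|p)\big|\le\epsilon\,\mathbb E\mathcal L(\hat{\mathbf X})+\eta^{1-1/k}\Big(\|\mathcal E(\hat{\mathbf X})-z\|_{L^k}+\|\mathcal E(\mathbf X)-z\|_{L^k}\Big).$$
*Without any moment assumption, for every $u>0$,*
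$$\mathbb P\Big(\mathcal E(\hat{\mathbf X})-\epsilon\mathcal L(\hat{\mathbf X})>u+\log\textstyle\int p\Big)\le\eta+e^{-u}.$$

The sampling bound replaces the unknown term in (2) by $\eta$. The ELBO bound removes the hypothesis $\xi_0=q_0$ of [1], at the cost of its second term. Theorem 4 shows that such a term is necessary.

The pointwise density bounds of [1] contain $\epsilon L_q(x)$, which grows exponentially with $N$ in some of their experiments. Our density bound has no such term. It does not assert accuracy at a fixed point. It controls the joint distribution of the evaluation point and the computed log-density, which is what matters for quantities such as held-out log-likelihood.

### 4.3 Optimality

**Theorem 4.** *There are absolute constants $c,\delta_0>0$ such that the following holds for all $\delta\le\delta_0$ and $N\ge\log(1/\delta)$. There are two normalizing flows $(F_n)$ and $(F_n')$ on $\mathbb R$, with $q_0=\mathcal N(0,1)$, and a target $p$. The forward dynamics of both flows satisfy Assumption 1 with $M=20$ and have $\lambda\le1$ on every path. Moreover, $\sup_x|F_n(x)-F_n'(x)|\le\delta$, and:*

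*(a) If $F_n$ is implemented by $\hat F_n=F_n'$, then the ELBO bias, and the sampling error for some 1-Lipschitz $f:\mathbb R\to[0,1]$, are both at least $c\min\{1,\sqrt{N\delta}\}$.*

*(b) Consider any randomized procedure that accesses the flow only through the numerical layers $\hat F_n=F_n'$, with any number of evaluations. If it outputs a draw, its sampling error for $f$ is at least $c\min\{1,\sqrt{N\delta}\}$ for one of the two flows. If it outputs an ELBO estimate, the same bound holds for its mean absolute error.*

When $\kappa\le1$, both windows in Theorem 1 are at most $C_d\sqrt{N\kappa}/M$. Hence, over one-dimensional flows with $M=20$ and $\lambda\le1$, the minimax sampling error for bounded Lipschitz test functions is
$$\Theta\big(\min\{1,\sqrt{N\delta}\}\big)$$
in this range of $N$ and $\delta$. The scheme (4) attains it. On this class, dithering raises the worst-case reliable depth from order $\log(1/\delta)$ or less to order $1/\delta$.

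## 5 Computation of the diagnostic

The bounds require $\delta$, $M$, and the eigenvalue computation of [1]. The only new quantity is $\mathbb P(\lambda(\hat{\mathbf X})>\Lambda)$. It concerns numerical paths and can be estimated by simulation. For example, fix $\Lambda$ and generate $k$ independent paths. If none has $\lambda>\Lambda$, then $3/k$ is a 95% upper confidence bound.

The rates above are stated for fixed $\Lambda$, but the theorems allow $\Lambda$ to depend on $N$. If it grows linearly, as reported for the MixFlows in [1], then Theorem 1 gives $\beta=O(N^{3/2}\sqrt\delta)$.

Our window contains a factor $\gamma$ because $\lambda$ is a spectral norm, whereas the window is a maximum over layers. This factor cannot be removed.

**Example 2.** Take linear maps on $\mathbb R$ with slopes $N^{-1/2},1,\dots,1,N^{1/2}$, and let $\hat F_n=F_n+\delta$. Solving $A\mathbf u=\mathbf e$ with $u_0=0$ gives $|u_n|\le\sqrt N\|\mathbf e\|$ for $n<N$ and $|u_N|\le N\|\mathbf e\|$. Hence $\lambda\le\sqrt2N$. The difference $\mathbf u$ between a pseudo-orbit and any exact orbit satisfies $u_N-u_0>\sqrt N(N-1)\delta$, so every shadowing window exceeds $\sqrt N(N-1)\delta/2$.

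In particular, the window $2\lambda\delta$ stated in [1, Section 5] is too small in general. Our proofs do not use that result.

## 6 Conclusion

The diagnostic used to certify that a shadow exists also controls its distribution, provided the numerical error has bounded curvature, is independent of the state, or is dithered. This removes the distributional hypothesis from the finite-length analysis of [1] and identifies $\sqrt{N\delta}$ as the optimal sampling rate.

Some limitations remain. We have not optimized constants or tested the dithering scheme empirically. We do not address the limit $N\to\infty$ at fixed $\delta$ for ergodic MixFlows. Example 1 rules out a general guarantee for undithered floating-point arithmetic, and it would be useful to find checkable conditions under which one holds.

## A Proofs

The symbol $\lesssim$ hides an absolute constant, except in Section A.3, where the constant may depend on $d$. Sections A.1–A.3 do not use invertibility of the layers, so Theorems 1 and 2 hold without it.

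We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Each index equals $n^-$ for at most two values of $n$. Hence a matrix $E$ whose only nonzero $d\times d$ blocks are $E_n$, in positions $(n,n^-)$, satisfies
$$\|E\|\le\sqrt2\max_n\|E_n\|,\qquad\|E\|_F^2\le d\sum_n\|E_n\|^2,\qquad\|E\|_*\le d\sum_n\|E_n\|. \tag{5}$$

### A.1 Maximum norm of the right inverse

**Lemma 5.** *Let $(A\mathbf u)_n=u_n-D_nu_{n^-}$, and suppose $\|A^\dagger\|\le L$ with $L\ge1$. Then $\|A^\dagger\mathbf e\|_\infty\lesssim L^{3/2}\|\mathbf e\|_\infty$.*

*Proof.* Let $\theta=\pm1/(8L)$. Let $\Omega$ multiply state $n$ by $e^{\theta n}$, and let $\Omega'$ multiply residual $n$ by $e^{\theta n^-}$. The matrix $A_\theta=\Omega'A\Omega^{-1}$ acts by
$$(A_\theta\mathbf u)_n=e^{\theta(n^--n)}u_n-D_nu_{n^-},$$
so $\|A_\theta-A\|\le e^{|\theta|}-1\le1/(4L)$.

Put $H=(AA^T)^{-1/2}$ and $Q_\theta=HA_\theta$. Then $\|H\|\le L$, $Q_0Q_0^T=I$, and $\|Q_{\pm\theta}-Q_0\|\le1/4$. It follows that $\|Q_\theta Q_{-\theta}^T-I\|\le9/16$. Therefore
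$$\Omega A^\dagger\Omega'^{-1}=A_{-\theta}^T(A_\theta A_{-\theta}^T)^{-1}=Q_{-\theta}^T(Q_\theta Q_{-\theta}^T)^{-1}H$$
has norm at most $\frac54\cdot\frac{16}7L\le3L$.

Fix a state index $k$. If $\mathbf e$ is supported on $\{n:n^-\le k\}$, take $\theta>0$ to obtain
$$\|(A^\dagger\mathbf e)_k\|\le3Le^{-\theta k}\|\Omega'\mathbf e\|\le3L\|\mathbf e\|_\infty\Big(2\sum_{j\ge0}e^{-2\theta j}\Big)^{1/2}\lesssim L^{3/2}\|\mathbf e\|_\infty.$$
If it is supported on $\{n:n^->k\}$, take $\theta<0$. A general $\mathbf e$ is a sum of two such vectors. ∎

### A.2 The distribution of the shadowing orbit

Theorems 1(a) and 2 are special cases of the following result.

**Proposition 6.** *Suppose Assumption 1 and (1) hold, and $r_n=\hat F_n-F_n$ is $C^2$. Suppose that for some $m\ge0$ and all $n,x,y$,*
$$\|\nabla^2r_n(x)\|\le m,\qquad\|\nabla^2F_n(x)-\nabla^2F_n(y)\|\le m\Big(1+\frac{\|x-y\|}{\Lambda\delta}\Big). \tag{6}$$
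*Put $a=\Lambda\sqrt{m\delta}$ and $\beta=(Nda^2+\gamma Nd^2\kappa^2)^{1/2}$. Then the pseudo-orbit is $(C\gamma\Lambda\delta,\,C\beta)$-shadowed in law at level $\Lambda$.*

*Proof.* Set $\rho=\Lambda\sqrt N\delta$ and $T=1/(12\beta)$. We may assume $T\ge1$, since otherwise the claim is trivial for $C\ge12$. We repeatedly use
$$\Lambda dM\rho=\sqrt Nd\kappa\le\beta,\qquad\Lambda dm\sqrt N\rho=Nda^2\le\beta^2,\qquad T\beta^2\le\beta. \tag{7}$$
A central difference with step $s>0$ gives $\|\nabla r_n\|\le\delta/s+ms/2$. Optimizing over $s$,
$$\|\nabla r_n\|\le\sqrt{2m\delta}=\sqrt2\,a/\Lambda. \tag{8}$$

**Step 1: deforming the orbit.** Let $R(\mathbf x)_n=r_n(x_{n^-})$. For $t\in\mathbb R$, define
$$G_t=G-(1-t)R,\qquad A_t=\nabla G_t,\qquad V_t=-A_t^\dagger R.$$
The zeros of $G_0$ are the pseudo-orbits, and the zeros of $G_1$ are the exact orbits. Since $A_t$ always has full row rank, $V_t$ is a $C^1$ vector field on the whole path space. Along any solution of $\dot{\mathbf x}=V_t(\mathbf x)$,
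$$\tfrac{d}{dt}G_t(\mathbf x(t))=R+A_tV_t=0. \tag{9}$$

Let $\mathcal G$ be the set of $x\in\mathbb R^d$ whose pseudo-orbit $\hat{\mathbf x}$ has $\lambda(\hat{\mathbf x})\le\Lambda$. Fix $x\in\mathcal G$. For $|t|\le T$ and $\|\mathbf x-\hat{\mathbf x}\|\le2\rho T$, equations (5), (7), and (8) give
$$\Lambda\|A_t(\mathbf x)-A(\hat{\mathbf x})\|_F\le2\sqrt{2d}\,\Lambda M\rho T+2T\sqrt{2Nd}\,a\le6\beta T=\tfrac12. \tag{10}$$
The smallest singular value of $A_t(\mathbf x)$ is therefore at least $1/(2\Lambda)$. In this region,
$$\|A_t^\dagger\|\le2\Lambda,\qquad\|V_t\|\le2\rho,\qquad\|V_t\|_\infty\lesssim\gamma\Lambda\delta, \tag{11}$$
where the last bound combines the second with Lemma 5. Hence the solution with $\mathbf x(0)=\hat{\mathbf x}$ exists for $|t|\le T$ and stays in the region. It satisfies
$$\|\mathbf x(t)-\hat{\mathbf x}\|\le2\rho|t|,\qquad\|\mathbf x(t)-\hat{\mathbf x}\|_\infty\lesssim\gamma\Lambda\delta|t|. \tag{12}$$
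By (9), $\mathbf x(1)$ is an exact orbit.

**Step 2: change of variables.** Let $\Theta_t(x)$ be the state of $\mathbf x(t)$ with index $0$. It is a $C^1$ function on the open set of $x$ for which the solution exists on $[-T,T]$, and this set contains $\mathcal G$. It is injective, because a zero of $G_t$ is determined by its state with index $0$ and solutions of the differential equation are unique.

Let $\Psi_t$ be the local flow of $V_t$ from time $0$. The map $\Phi_t(\mathbf x)=(x_0,G_t(\mathbf x))$ is a diffeomorphism of path space. Its Jacobian is unit triangular when states are ordered by $|n|$. By (9), $\Phi_t\circ\Psi_t\circ\Phi_0^{-1}$ leaves the residual coordinates unchanged, and at zero residual it acts on the first coordinate by $\Theta_t$. Liouville's formula thus gives
$$\det\nabla\Theta_t(x)=\det\nabla\Psi_t(\hat{\mathbf x})=\exp\int_0^t\operatorname{div}V_s(\mathbf x(s))\,ds.$$
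Define
$$\ell_t(x)=\log\frac{q_0(\Theta_t(x))}{q_0(x)}+\int_0^t\operatorname{div}V_s(\mathbf x(s))\,ds.$$
For every measurable $f\ge0$ and $|t|\le T$, a change of variables gives
$$\int_{\mathcal G}f(\Theta_t(x))\,e^{\ell_t(x)}q_0(x)\,dx=\int_{\Theta_t(\mathcal G)}fq_0\le\int fq_0. \tag{13}$$

**Step 3: a formula for the divergence.** In this step and the next, quantities with subscript $t$ are evaluated at $\mathbf x(t)$. Let $P_t=I-A_t^\dagger A_t$, the orthogonal projection onto the $d$-dimensional kernel of $A_t$. Write $\nabla^2G_t[\mathbf v]$ for the matrix $\mathbf u\mapsto\nabla^2G_t[\mathbf v,\mathbf u]$.

Differentiating $A_tV_t=-R$ in the path variable gives
$$A_t\nabla V_t=-E_t,\qquad E_t=\nabla R+\nabla^2G_t[V_t].$$
Next, $V_t=A_t^Ty_t$ with $y_t=(A_t^\dagger)^TV_t$. Thus $\nabla V_t=H_t+A_t^T\nabla y_t$, where $H_t$ is the Hessian of $\langle y_t,G_t(\cdot)\rangle$ with $y_t$ held fixed. Since $P_tA_t^T=0$ and $I=P_t+A_t^\dagger A_t$,
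$$\operatorname{div}V_t=\operatorname{tr}(P_tH_t)-\operatorname{tr}(A_t^\dagger E_t). \tag{14}$$

The maps $F_n+(1-t)r_n$ have second derivatives bounded by $M+2Tm$. The matrix $H_t$ is block diagonal, and $\|y_t\|\le4\Lambda\rho$. As $P_t$ has rank $d$, (7) gives
$$|\operatorname{tr}(P_tH_t)|\le d\|H_t\|\lesssim d(M+Tm)\Lambda\rho\lesssim\beta. \tag{15}$$
Similarly, by (5), (7), and (8),
$$\Lambda\|E_t\|_F\lesssim\sqrt{Nd}\,a+\Lambda\sqrt d\,(M+Tm)\rho\lesssim\beta. \tag{16}$$

**Step 4: the divergence is nearly constant in $t$.** Let $\Delta=A_t-A_0$. By (10), $\Lambda\|\Delta\|_F\le1$. By (5), (8), and (12), $\Lambda\|\Delta\|\lesssim T(\gamma\kappa+a)$. The identity
$$A_t^\dagger-A_0^\dagger=-A_t^\dagger\Delta A_0^\dagger+P_t\Delta^T(A_0A_0^T)^{-1}$$
then yields
$$\|A_t^\dagger-A_0^\dagger\|_F\lesssim\Lambda,\qquad\|A_t^\dagger-A_0^\dagger\|\lesssim\Lambda T(\gamma\kappa+a).$$
The first bound and (16) give
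$$|\operatorname{tr}((A_t^\dagger-A_0^\dagger)E_t)|\lesssim\beta. \tag{17}$$
We also have $\|R\|\le\sqrt N\delta$ and $\Lambda\|R(\mathbf x(t))-R(\hat{\mathbf x})\|\lesssim a\rho T$. So the second bound gives
$$\|V_t-V_0\|\lesssim\rho T(\gamma\kappa+a). \tag{18}$$

Now write $E_t-E_0=Z_1+Z_2+Z_3+Z_4$, where
$$\begin{aligned}
Z_1&=\nabla R(\mathbf x(t))-\nabla R(\hat{\mathbf x}),\\
Z_2&=(t-1)\nabla^2R(\mathbf x(t))[V_t]+\nabla^2R(\hat{\mathbf x})[V_0],\\
Z_3&=\big(\nabla^2G(\mathbf x(t))-\nabla^2G(\hat{\mathbf x})\big)[V_t],\\
Z_4&=\nabla^2G(\hat{\mathbf x})[V_t-V_0].
\end{aligned}$$
By (5), (6), (11), (12), and Cauchy–Schwarz,
$$\|Z_1\|_*+\|Z_2\|_*\lesssim Tdm\sqrt N\rho,\qquad\|Z_3\|_*\lesssim dm\Big(\sqrt N\rho+\frac{T\rho^2}{\Lambda\delta}\Big)\lesssim Tdm\sqrt N\rho.$$
By (18), $\|Z_4\|_*\lesssim dM\sqrt N\rho\,T(\gamma\kappa+a)$. Using $2\kappa a\le\kappa^2+a^2$, we obtain
$$|\operatorname{tr}(A_0^\dagger(E_t-E_0))|\le2\Lambda\|E_t-E_0\|_*\lesssim TNd(a^2+\gamma\kappa^2+\kappa a)\lesssim T\beta^2\le\beta. \tag{19}$$
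Set $\zeta(x)=-\operatorname{tr}(A_0^\dagger E_0)$. Combining (14), (15), (17), and (19),
$$|\operatorname{div}V_t-\zeta(x)|\lesssim\beta\qquad\text{for all }|t|\le T. \tag{20}$$

**Step 5: the reference density.** Let $g=\nabla\log q_0$. Assumption 1 gives
$$q_0(x+v)\ge q_0(x)\exp\big(\langle v,g(x)\rangle-M^2\|v\|^2/2\big).$$
Integrating in $x$ and averaging over $\pm v$ shows that $1+\frac12\mathbb E\langle v,g(X_0)\rangle^2\le e^{M^2\|v\|^2/2}$. Letting $v\to0$ along each coordinate axis gives $\mathbb E\|g(X_0)\|^2\le dM^2$.

By (11), (12), and $M\rho\le\beta/d$,
$$\Big|\frac d{dt}\log q_0(\Theta_t(x))\Big|\le2\rho\big(\|g(x)\|+2M^2\rho T\big)\lesssim\beta\Big(1+\frac{\|g(x)\|}{dM}\Big).$$
Together with (20), this shows that there is a function $w\ge0$ with $\int wq_0\lesssim1$ such that
$$|\ell_t(x)-t\zeta(x)|\le\beta|t|w(x)\qquad\text{for }x\in\mathcal G,\ |t|\le T. \tag{21}$$

**Step 6: normalization forces $\zeta$ to be small.** Taking $f=1$ in (13) and using $u_+\le e^u$ gives $\int_{\mathcal G}(\ell_{\pm T})_+\,q_0\le1$. Apply (21) at $t=T$ where $\zeta\ge0$, and at $t=-T$ elsewhere. This gives
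$$T|\zeta|\le(\ell_T)_++(\ell_{-T})_++\beta Tw\qquad\text{on }\mathcal G.$$
Hence $\int_{\mathcal G}|\zeta|q_0\le2/T+\beta\int wq_0\lesssim\beta$. Applying (21) at $t=1$,
$$\int_{\mathcal G}|\ell_1|\,q_0\lesssim\beta. \tag{22}$$

**Step 7: the coupling.** Given $X_0=x\in\mathcal G$, accept with probability $\min\{1,e^{\ell_1(x)}\}$. If $x\notin\mathcal G$, reject. On acceptance, set $S_0=\Theta_1(x)$. By (13), the subprobability measure $\mu=\mathbb P(\text{accept},\,S_0\in\cdot)$ satisfies $\mu\le q_0$. On rejection, draw $S_0$ from the normalization of $q_0-\mu$.

Then $S_0\sim q_0$. On acceptance, the exact orbit of $S_0$ is $\mathbf x(1)$, which is within $C\gamma\Lambda\delta$ of the pseudo-orbit by (12). Finally, (22) gives
$$\mathbb P(X_0\in\mathcal G,\ \text{reject})=\int_{\mathcal G}(1-e^{\ell_1})_+\,q_0\le\int_{\mathcal G}|\ell_1|\,q_0\lesssim\beta.$$
This completes the proof. ∎

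*Proof of Theorem 1(a).* Condition (6) holds with $m=2M$, so $a^2=2\kappa$. We may assume $Nd\kappa\le1$. Then $\gamma d\kappa\le1$, and the quantity $\beta^2$ in Proposition 6 is at most $3Nd\kappa$. ∎

*Proof of Theorem 2.* Condition on $(e_n)$. The initial state still has law $q_0$, and each $r_n\equiv e_n$ is constant. Condition (6) holds with $m=M_3\Lambda\delta$, so $a^2=M_3\Lambda^3\delta^2$. The construction in Proposition 6 is jointly measurable in the initial state and the errors. Averaging over $(e_n)$ gives the result. ∎

### A.3 Arbitrary errors

**Lemma 7.** *Let $\xi$ have mean zero and $\|\xi\|\le u\le1$. Then $\tilde\psi(z)=\mathbb E\psi(z-\xi)$ satisfies $1-\int\sqrt{\psi\tilde\psi}\lesssim u^4$.*

*Proof.* Let $\phi(z)=(1-\|z\|^2)_+$. This function is 2-Lipschitz, $\psi\propto\phi^4$ is $C^3$, and $\|\nabla^2\psi\|\lesssim\phi^2$. Taylor's theorem and $\mathbb E\xi=0$ give
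$$|\tilde\psi-\psi|\lesssim u^2(\phi+u)^2.$$
Where $\phi\ge u$, we have $|\tilde\psi^{1/2}-\psi^{1/2}|\le|\tilde\psi-\psi|/\psi^{1/2}\lesssim u^2$. Where $\phi<u$, we have $|\tilde\psi^{1/2}-\psi^{1/2}|\le|\tilde\psi-\psi|^{1/2}\lesssim u^2$. Both densities vanish outside the ball of radius 2, so squaring and integrating proves the claim. ∎

*Proof of Theorem 1(b).* We may assume that $N\kappa$ is below a small constant depending on $d$. In particular, $\sigma\ge\delta$. Define
$$\bar F_n(x)=\mathbb E\hat F_n(x+hW_n)=\mathbb EF_n(x+hW_n)+\mathbb Er_n(x+hW_n),$$
where $r_n=\hat F_n-F_n$. For $j\le3$, the $j$th derivative of the last term is $\lesssim\delta/h^j$, by differentiating $\psi$. For the first term, we place up to two derivatives on $F_n$ and the third on $\psi$. Since $\psi$ is symmetric and $Mh^2=\delta$,
$$\begin{gathered}
\|\bar F_n-F_n\|\le\tfrac32\delta,\qquad\|\nabla\bar F_n-\nabla F_n\|\lesssim\sqrt{M\delta},\\
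\|\nabla^2\bar F_n\|\lesssim M,\qquad\|\nabla^3\bar F_n\|\lesssim M^{3/2}\delta^{-1/2}.
\end{gathered}\tag{23}$$
We construct three couplings.

*First coupling.* By Taylor's theorem, the two-point average in (4) is within $\frac32\delta$ of $F_n(\hat X_{n^-})$. Its conditional mean is $\bar F_n(\hat X_{n^-})$. Given $\hat X_{n^-}=x$, we can therefore write
$$\hat X_n=\bar F_n(x)+\sigma(W_n'+\xi),$$
where $\xi$ is independent of $W_n'$, has mean zero, and satisfies $\|\xi\|\le3\delta/\sigma=3\kappa^{1/4}$.

Let $\mathbf Y$ be the chain with $Y_0\sim q_0$ and $Y_n=\bar F_n(Y_{n^-})+\sigma W_n''$, with independent $W_n''\sim\psi$. By Lemma 7, the transition densities of $\hat{\mathbf X}$ and $\mathbf Y$ from any common state have Hellinger affinity at least $1-C_d\kappa$. Integrating out the states in decreasing order of $|n|$, the two path laws have affinity at least $1-C_dN\kappa$. Laws with affinity $\mathsf a$ are within $\sqrt{1-\mathsf a^2}$ in total variation. Hence there is a coupling with
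$$\mathbb P(\hat{\mathbf X}\ne\mathbf Y)\lesssim\sqrt{N\kappa}.$$

*Second coupling.* Let $\bar A$ and $\bar\lambda$ be defined from the maps $\bar F_n$. By (23), $\Lambda\|\bar A-A\|\lesssim\sqrt\kappa$. So $\lambda(\mathbf Y)\le\Lambda$ implies $\bar\lambda(\mathbf Y)\le2\Lambda$.

Apply Theorem 2 to $(\bar F_n)$, with error bound $\sigma$, level $2\Lambda$, and the derivative bounds (23). The square of its failure bound is
$$\lesssim N\sigma^2\big(M^{3/2}\delta^{-1/2}\Lambda^3+\gamma M^2\Lambda^4\big)=N\kappa(1+\gamma\sqrt\kappa)\le2N\kappa.$$
We obtain an exact orbit $\bar{\mathbf S}$ of $(\bar F_n)$ with $\bar S_0\sim q_0$. Outside an event of probability $\lesssim\sqrt{N\kappa}$, the condition $\lambda(\mathbf Y)\le\Lambda$ implies $\|\bar{\mathbf S}-\mathbf Y\|_\infty\lesssim\gamma\Lambda\sigma$. In that case
$$\Lambda\|A(\bar{\mathbf S})-A(\mathbf Y)\|\lesssim\gamma M\Lambda^2\sigma=\gamma\kappa^{3/4}\le\sqrt{N\kappa},$$
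and therefore $\lambda(\bar{\mathbf S})\le2\Lambda$.

*Third coupling.* Regard $\bar F_n$ as a numerical implementation of $F_n$, with pseudo-orbit $\bar{\mathbf S}$. By (23), Theorem 1(a) applies with error $\frac32\delta$, curvature bound $C_dM$, and level $2\Lambda$. It gives an exact orbit $\mathbf S$ of $(F_n)$ with $S_0\sim q_0$. Outside an event of probability $\lesssim\sqrt{N\kappa}$, the condition $\lambda(\bar{\mathbf S})\le2\Lambda$ implies $\|\mathbf S-\bar{\mathbf S}\|_\infty\lesssim\gamma\Lambda\delta$.

Glue the three couplings along $\mathbf Y$ and $\bar{\mathbf S}$. Outside the union of the three exceptional events, $\lambda(\hat{\mathbf X})\le\Lambda$ implies $\|\mathbf S-\hat{\mathbf X}\|_\infty\lesssim\gamma\Lambda\sigma$. ∎

### A.4 Error bounds for normalizing flows and MixFlows

*Proof of Theorem 3.* Let $\mathcal A=\{\|\mathbf S-\hat{\mathbf X}\|_\infty\le\epsilon\}$. Then $\mathbb P(\mathcal A^c)\le\eta$, and $\mathbf S$ has the same law as $\mathbf X$.

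For sampling, take $K$ independent of the coupling. The difference $|f(\hat X_K)-f(S_K)|$ is at most $\epsilon\operatorname{Lip}(f)$ on $\mathcal A$ and at most $2\|f\|_\infty$ elsewhere.

On $\mathcal A$, the mean value theorem gives $|\log g(S_n)-\log g(\hat X_n)|\le\epsilon L_g(\hat X_n)$ for every positive $C^1$ function $g$. As in [1], we combine this with the inequality
$$\Big|\log\frac{\sum_ia_i}{\sum_ib_i}\Big|\le\max_i\Big|\log\frac{a_i}{b_i}\Big|\qquad(a_i,b_i>0).$$
Applied to the formulae of Section 2, these bounds give the density claim with $S=S_0$. They also give
$$|\mathcal E(\hat{\mathbf X})-\mathcal E(\mathbf S)|\le\epsilon\mathcal L(\hat{\mathbf X})\qquad\text{on }\mathcal A. \tag{24}$$
Since $\mathbb E\mathcal E(\mathbf S)=\operatorname{ELBO}(q\|p)$, the bias bound follows from (24) and Hölder's inequality on $\mathcal A^c$.

Finally, Jensen's inequality gives $\mathbb Ee^{\mathcal E(\mathbf S)}\le\mathbb E[p(S_K)/q(S_K)]=\int p$ for both families. Markov's inequality and (24) give the last claim. ∎

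### A.5 The lower bound

*Proof of Theorem 4.* Let $b=128$, $h=\sqrt\delta$, and $\alpha=h/b$. Choose an odd integer $n\in[N/4,N/2]$, which is possible when $\delta_0$ is small. Define $F_j(x)=bx$ for all $j$, and
$$F_j'(x)=\begin{cases}bx+\delta\sin^2(\pi x/h),&j\le n,\\ bx,&j>n.\end{cases}$$
The two flows differ by at most $\delta$ per layer. Their second derivatives are at most $2\pi^2<20$ in absolute value, and their first derivatives are at least 2. Hence $\|A^T\mathbf y\|\ge2\|\mathbf y\|-\|\mathbf y\|$, so $\lambda\le1$ on every path. Let $q$ and $q'$ be their output densities.

We first replace $q_0$ by its average on each interval $[ih,(i+1)h)$, $i\in\mathbb Z$. This changes it by at most $h\int|\nabla q_0|\le h$ in $L^1$.

*Distortion.* Let $Y_j=X_j'/h$, where $\mathbf X'$ is the orbit of $(F_j')$. For $j<n$,
$$Y_{j+1}=b\varphi(Y_j),\qquad\varphi(y)=y+\alpha\sin^2(\pi y).$$
The map $\varphi$ fixes the integers and commutes with integer translations. For small $\delta$, we have $0.99\le\varphi'\le1.01$ and $|\varphi''/\varphi'|\le20\alpha$.

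Let $K_j$ be the supremum of the absolute derivative of the log-density of $Y_j$ away from the integers. Then $K_0=0$, and the change of variables formula gives $K_{j+1}\le(K_j+20\alpha)/126$. By induction, $K_j\le\alpha/5$ for $j\le n$. Thus, given $\lfloor Y_j\rfloor$, the fractional part $\{Y_j\}$ has density between $e^{-\alpha/5}$ and $e^{\alpha/5}$.

*Biased digits.* Let $I_j$ indicate the event $\lfloor Y_j\rfloor\bmod b\ge b/2$. Since $\lfloor Y_{j-1}\rfloor=\lfloor\lfloor Y_j\rfloor/b\rfloor$, the bits $I_1,\dots,I_j$ are functions of $\lfloor Y_j\rfloor$. These functions do not depend on $\alpha$.

We have $I_{j+1}=1$ exactly when $\varphi(\{Y_j\})\ge\frac12$. As $\varphi(\frac12)=\frac12+\alpha$, this holds whenever $\{Y_j\}\ge\frac12-0.9\alpha$. Therefore
$$\mathbb P(I_{j+1}=1\mid I_1,\dots,I_j)\ge e^{-\alpha/5}\big(\tfrac12+0.9\alpha\big)\ge\tfrac12+\tfrac\alpha2.$$
It follows that $\sum_{j=1}^nI_j$ stochastically dominates $\mathrm{Bin}(n,\frac12+\frac\alpha2)$. Writing $n=2k+1$,
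$$\frac d{ds}\mathbb P(\mathrm{Bin}(n,s)>k)=n\binom{2k}k\big(s(1-s)\big)^k\gtrsim\sqrt n\qquad\text{for }\big|s-\tfrac12\big|\le\frac1{4\sqrt n}.$$
So a majority of the bits equal one with probability at least $\frac12+c_1\min\{1,\sqrt{N\delta}\}$, for an absolute $c_1>0$. Under $(F_j)$, which corresponds to $\alpha=0$, the bits are independent and fair, and this probability is $\frac12$.

*A Lipschitz test function.* For either flow, the output is $b^{N-n}hY_n$. The majority event therefore says that the output lies in a fixed set $D$, which is a union of intervals of length
$$b^{N-n}h\ge b^{N/2}\sqrt\delta\ge1/\delta.$$
Let $f(x)=\min\{1,\operatorname{dist}(x,D^c)\}$. Then $f$ is 1-Lipschitz and $0\le f\le\mathbf 1_D$. The density bound for $\{Y_n\}$ gives $\mathbb Ef(X_N')\ge\mathbb P(X_N'\in D)-3\delta$. Restoring the Gaussian reference, we find
$$\Gamma:=\int fq'-\int fq\ge c_1\min\{1,\sqrt{N\delta}\}-3\delta-2\sqrt\delta\ge\tfrac{c_1}2\min\{1,\sqrt{N\delta}\}.$$
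The last inequality holds for small $\delta_0$ because $N\ge\log(1/\delta)$.

*Part (a).* The sampling error is $\Gamma$. Take $p=qe^{-f}$, so that $\operatorname{ELBO}(q\|p)=-\int fq$. To make $p$ smooth, we may first convolve $f$ with a sufficiently narrow smooth kernel. This preserves its range and Lipschitz bound and changes $\Gamma$ by an arbitrarily small amount.

Since $q(x)=b^{-N}q_0(b^{-N}x)$, the numerical ELBO estimate is
$$\mathcal E(\mathbf X')=\log q_0(b^{-N}X_N')-\log q_0(X_0)-f(X_N').$$
We have $|b^{-N}X_N'-X_0|\le\delta$, so the first two terms together have expectation at most $2\delta$ in absolute value. The bias is therefore at least $\Gamma-2\delta$, which has the required order.

*Part (b).* The maps $\hat F_j=F_j'$ satisfy (1) for both flows, so the output of the procedure has the same law in both cases. The two exact expectations of $f$ differ by $\Gamma$. The two exact ELBOs differ by at least $\Gamma$, because
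$$\operatorname{ELBO}(q'\|p)=-\int fq'-\mathrm{KL}(q'\|q)\le\operatorname{ELBO}(q\|p)-\Gamma.$$
By the triangle inequality, the error is at least $\Gamma/2$ for one of the two flows. ∎
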